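# DIFFERENTIABLE DENSITY FUNCTIONALS IN KOHN–SHAM THEORY: SHARP OBSTRUCTIONS AND CONVERGENT NEURAL NETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural networks can approximate regularized density functionals on compact sets of densities. We ask what a differentiable exchange–correlation functional can guarantee in the ordinary Kohn–Sham equations, where the kinetic energy is not regularized. For $N\ge2$ spinless electrons in $\mathbb R^3$ we solve two minimax problems exactly. First, if the total Kohn–Sham functional is convex, the smallest possible worst-case relative error in the exchange–correlation energy is $(N-1)/(N+1)$. Thus convexity, differentiability and convergence to the exact functional are incompatible. Second, every continuously differentiable functional, convex or not, has self-consistent solutions for suitable potentials in $L^\infty+L^{3/2}$ whose exact energy exceeds that of a competing density by almost $1-1/N$ times the magnitude of the competitor's exchange–correlation energy. The Fermi–Amaldi functional never does worse. In contrast, for each compact set of potentials vanishing at infinity and each tolerance, we construct a smooth neural network all of whose Kohn–Sham solutions are accurate. We do not bound its size.

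## 1. INTRODUCTION

Most calculations in density-functional theory (DFT) follow Kohn and Sham [9]. The non-interacting kinetic energy and the Hartree energy are treated exactly. The exchange–correlation energy is replaced by a differentiable model, and the resulting nonlinear eigenvalue problem is solved to self-consistency.

The exact universal functional is convex [14], so a self-consistent solution for the exact exchange–correlation functional is a true minimizer, provided that the derivative exists there. Wagner, Stoudenmire, Burke and White [24] concluded that multiple stationary points are artifacts of approximate functionals. It is natural to expect these artifacts to become harmless as the approximation improves.

Csirik, Laestadius and Oster [7] recently proposed a route to such approximations. They apply the Moreau–Yosida regularization, brought to DFT in [11], and approximate the result by neural networks on a compact set of densities. Their aim is a convergent procedure that retains convexity and is differentiable, so that it can enter a Kohn–Sham calculation. See also [10] for convex networks on Hilbert spaces. The error estimate in [7] concerns the global minimum over the chosen compact set and does not address the Kohn–Sham equations.

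We determine how far this aim can be reached for the ordinary Kohn–Sham equations. The exact functional is known to have derivative discontinuities [20], which smooth models cannot reproduce exactly [16]. A kink alone, however, does not prevent uniform approximation. What matters is its sign. We construct densities at which the kinetic energy has a larger kink than the interacting functional. Every differentiable model inherits the larger kink, and this causes an error that does not decrease with the accuracy of the model. The closest precedent known to us is the numerical finding of Capelle, Vignale and Ullrich [5] that Kohn–Sham spin gaps can be too large. We know of no earlier lower bound that applies to all differentiable functionals.

**Outline.** After fixing notation, we state three theorems, all for spinless electrons. The first gives the best worst-case accuracy of a convex differentiable model. The second gives the best worst-case guarantee for self-consistent solutions when all potentials are allowed. Both optima are attained by multiples of the Hartree energy, as in the 1934 model of Fermi and Amaldi [8]. The third shows that neural networks do give a convergent Kohn–Sham theory on every compact set of potentials vanishing at infinity.

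## 2. PRELIMINARY NOTIONS

### 2.1. Universal density functionals

We work with spinless fermions and the internal Hamiltonian
$$H_N^0=-\sum_{j=1}^N\Delta_{x_j}+W,\qquad W=\sum_{j<k}\frac1{|x_j-x_k|}.$$
Let $X=L^1(\mathbb R^3)\cap L^3(\mathbb R^3)$ and $X^*=L^\infty(\mathbb R^3)+L^{3/2}(\mathbb R^3)$. The admissible densities and one-particle density matrices are
$$\mathcal I_N=\Big\{\rho\ge0:\sqrt\rho\in H^1,\ \int\rho=N\Big\},\qquad \mathcal P_N=\{0\le\gamma\le1:\operatorname{Tr}\gamma=N,\ \operatorname{Tr}(-\Delta\gamma)<\infty\}.$$
The Sobolev and Hoffmann-Ostenhof inequalities give
$$\|\rho_\gamma\|_3\le C\|\nabla\sqrt{\rho_\gamma}\|_2^2\le C\operatorname{Tr}(-\Delta\gamma).\tag{1}$$

The Lieb functional $F_{\rm L}(\rho)$ is the minimum of $\operatorname{Tr}H_N^0\Gamma$ over mixed $N$-particle states with density $\rho$. The grand-canonical functional $F_{\rm GC}(\rho)$ is the corresponding minimum over Fock space states commuting with the particle number. The kinetic energy functional is
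$$T(\rho)=\min\{\operatorname{Tr}(-\Delta\gamma):\gamma\in\mathcal P_N,\ \rho_\gamma=\rho\}.$$
These minima are attained and $T\le F_{\rm GC}\le F_{\rm L}$. All three functionals are finite, convex and $L^1$-lower semicontinuous on $\mathcal I_N$, see [14, 12].

Unless stated otherwise, $F$ denotes either $F_{\rm L}$ or $F_{\rm GC}$. For $v\in X^*$ we set
$$\mathcal E_v(\rho)=F(\rho)+\langle v,\rho\rangle,\qquad E_N(v)=\inf_{\mathcal I_N}\mathcal E_v .$$
For $F=F_{\rm L}$, this is the $N$-electron ground-state energy, and it is continuous on $X^*$ [14, Theorem 3.1]. The Hartree and exchange–correlation energies are defined by
$$D(f,g)=\frac12\iint\frac{f(x)g(y)}{|x-y|}\,dx\,dy,\qquad D(\rho)=D(\rho,\rho),\qquad E_{\rm xc}=F-T-D .$$

### 2.2. Kohn–Sham models

A *$C^1$ model* is a function $A:\mathcal I_N\to\mathbb R$ together with potentials $A'(\rho)\in X^*$ such that
$$\lim_{t\downarrow0}\frac{A(\rho+t(\sigma-\rho))-A(\rho)}t=\langle A'(\rho),\sigma-\rho\rangle\qquad(\rho,\sigma\in\mathcal I_N),$$
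and such that $A'(\rho_n)\to A'(\rho)$ weak-$*$ whenever $\rho_n\to\rho$ in $X$. By uniform boundedness and the mean value theorem, $A$ is then continuous in the norm of $X$.

The model replaces $E_{\rm xc}$, so that $F$ is replaced by $T+D+A$. Its Kohn–Sham energy and Hamiltonian are
$$\mathcal J_v(\gamma)=\operatorname{Tr}(-\Delta\gamma)+D(\rho_\gamma)+A(\rho_\gamma)+\langle v,\rho_\gamma\rangle,$$
$$h_{v,\rho}=-\Delta+v+w_A(\rho),\qquad w_A(\rho)=\rho*|x|^{-1}+A'(\rho).$$
The *residual* of $\gamma\in\mathcal P_N$ is
$$\operatorname{res}_v(\gamma)=\operatorname{Tr}(h_{v,\rho_\gamma}\gamma)-\inf_{\gamma'\in\mathcal P_N}\operatorname{Tr}(h_{v,\rho_\gamma}\gamma').$$
We call $\gamma$ a *Kohn–Sham solution* if its residual vanishes. This is self-consistency together with the Aufbau principle. A solution is *gapped* if it is the projection onto the $N$ lowest eigenfunctions of $h_{v,\rho_\gamma}$ and their eigenvalues are separated from the rest of the spectrum.

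### 2.3. Neural networks

Our networks have one hidden layer and an affine term:
$$\mathcal{NN}(\rho)=c_0+\langle\ell_0,\rho\rangle+\sum_{j=1}^Jc_j\tanh(\langle\ell_j,\rho\rangle+b_j),\qquad \ell_j\in C_c^\infty(\mathbb R^3).\tag{2}$$
They are $C^1$ models. We use the following form of the universal approximation theorem [21, Theorem 4.1]: a function in $C^1(\mathbb R^n)$ and its gradient can be approximated simultaneously, uniformly on a compact set, by a $\tanh$ network with one hidden layer and its gradient.

## 3. MAIN RESULTS

All proofs are deferred to Section 4.

### 3.1. Convex differentiable models

We begin with the inequality behind the optimality statements.

**Proposition 3.1.** *For all $\rho\in\mathcal I_N$,*
$$-D(\rho)\le E_{\rm xc}(\rho)\le-\frac1ND(\rho).$$

The upper bound is familiar when $T(\rho)$ is attained by a Slater determinant. We need it for fractional occupation numbers as well.

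**Theorem 3.2.** *Let $N\ge2$.*

(i) *For every $\eta\in(0,\frac12)$ there are compactly supported $\sigma_1,\dots,\sigma_N\in\mathcal I_N$, spanning a simplex $K$ with barycenter $\rho_0$, with the following property. If $A:K\to\mathbb R$ is differentiable at $\rho_0$ and $T+D+A$ is convex on $K$, then*
$$\max_{\rho\in\{\rho_0,\sigma_1,\dots,\sigma_N\}}\frac{|A(\rho)-E_{\rm xc}(\rho)|}{|E_{\rm xc}(\rho)|}\ge\frac{N-1}{N+1}-\eta .$$

(ii) *For the $C^1$ model $A=-\frac2{N+1}D$, the functional $T+D+A$ is convex, and the relative error is at most $\frac{N-1}{N+1}$ on all of $\mathcal I_N$.*

In particular, no sequence of differentiable models with convex $T+D+A$ converges to $E_{\rm xc}$, even pointwise at $N+1$ fixed densities. The optimal relative error is $1/3$ for two electrons. As $N\to\infty$ it tends to $1$, the error of the choice $A=0$.

*Remark 1.* Part (i) only involves a function of $N-1$ real variables. It therefore also covers gradient-dependent models that are not continuous on $X$. Convexity cannot be dropped, since a network (2) can interpolate any values at these $N+1$ densities.

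### 3.2. Self-consistent solutions of arbitrary models

Without convexity, a model can be accurate on $K$. Its Kohn–Sham solutions can still be wrong.

**Theorem 3.3.** *Let $N\ge2$.*

(i) *The densities in Theorem 3.2(i) can be chosen so that the following also holds. For every $C^1$ model $A$ there are an index $a$, potentials $v_n\in X^*$, and gapped Kohn–Sham solutions $\gamma_n$ for $v_n$, whose densities $\rho_n$ converge to $\rho_0$ in $X$ and satisfy*
$$\mathcal E_{v_n}(\rho_n)-\mathcal E_{v_n}(\sigma_a)\ge\Big(1-\frac1N-\eta\Big)|E_{\rm xc}(\sigma_a)|.\tag{3}$$
*The computed energies satisfy*
$$\mathcal J_{v_n}(\gamma_n)-E_N(v_n)\ge\Big(1-\frac1N-\eta\Big)|E_{\rm xc}(\sigma_a)|-|A(\rho_0)-E_{\rm xc}(\rho_0)|.\tag{4}$$

(ii) *For the Fermi–Amaldi model $A=-D/N$, every Kohn–Sham solution $\gamma$ for every $v\in X^*$ satisfies*
$$\mathcal E_v(\rho_\gamma)-\mathcal E_v(\sigma)\le\Big(1-\frac1N\Big)|E_{\rm xc}(\sigma)|\qquad\text{for all }\sigma\in\mathcal I_N .\tag{5}$$

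Thus no $C^1$ model satisfies (5) with a smaller constant, whatever its architecture or training. The right side of (3) does not improve with the accuracy of $A$. The proof also shows that it can be made arbitrarily large.

*Remark 2.* These are worst-case statements. The densities are concentrated on thin wires and are not molecular densities. The potentials $v_n$ depend on $A$ and contain increasingly high walls. For non-convex models we do not claim that the $\gamma_n$ are local minimizers of $\mathcal J_{v_n}$.

*Remark 3.* The regularized Kohn–Sham scheme of [11, 19] replaces both $F$ and $T$ by their Moreau–Yosida regularizations $F^\varepsilon$ and $T^\varepsilon$. It is not subject to these obstructions, and our results show that replacing $T$ is essential. Indeed, the Gâteaux derivative of a continuous convex function is norm-to-weak-$*$ continuous. So whenever $F^\varepsilon$ and $T^\varepsilon$ are Gâteaux differentiable on $X$, the model $A=F^\varepsilon-T^\varepsilon-D$ falls under Theorem 3.3(i), for every $\varepsilon>0$.

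The mechanism behind both theorems is as follows. Take $N$ thin, nearly coincident, mutually insulated wires. The density $\rho_0$ has one electron in each wire, while $\sigma_a$ has all electrons in wire $a$. Electrons in different wires repel strongly. Electrons in the same wire avoid almost all of this repulsion by the Pauli principle. When the potential in wire $a$ is lowered, the true system therefore transfers its charge before the Kohn–Sham levels cross. A differentiable model cannot correct this for all $a$ at once, because the directions $\sigma_a-\rho_0$ sum to zero.

### 3.3. Convergence on compact sets of potentials

Let $Y$ be the closure of $C_c^\infty(\mathbb R^3)$ in $X^*$. An example of a compact subset of $Y$ is the set of Coulomb potentials of a fixed number of nuclei whose charges and positions range over compact sets.

**Theorem 3.4.** *Let $F=F_{\rm L}$, $N\ge1$ and $\delta>0$, and let $V\subset Y$ be compact. There are a network $A=\mathcal{NN}$ of the form (2) and numbers $r>0$, $\alpha\in(0,1]$ and $k_0\in\mathbb N$ such that the following holds for every $v\in V$.*

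(i) *Every $\gamma\in\mathcal P_N$ with $\operatorname{res}_v(\gamma)\le r$ satisfies $|\mathcal J_v(\gamma)-E_N(v)|\le\delta$. Moreover, there is $\sigma\in\mathcal I_N$ with $\mathcal E_v(\sigma)\le E_N(v)+\delta$ and*
$$\|\rho_\gamma-\sigma\|_X+|\operatorname{Tr}(-\Delta\gamma)-T(\sigma)|+|\mathcal{NN}(\rho_\gamma)-E_{\rm xc}(\sigma)|\le\delta .$$

(ii) *A Kohn–Sham solution exists.*

(iii) *For every $\rho\in\mathcal I_N$, the operator $h_{v,\rho}$ has at least $N$ eigenvalues below its essential spectrum. Let $P(\rho)$ be any projection onto $N$ lowest eigenfunctions. For any initial density $\rho$, the damped iteration*
$$\gamma_0=P(\rho),\qquad\gamma_{k+1}=(1-\alpha)\gamma_k+\alpha P(\rho_{\gamma_k})$$
*reaches $\operatorname{res}_v(\gamma_k)\le r$ for some $k\le k_0$.*

Compared with [7, Theorem 3.7], the calculation is not confined to a compact set of densities, and no global minimization is required. No $v$-representability is assumed. This is relevant because a recent preprint [18] gives a molecular density, for electrons with spin, that has no exact Kohn–Sham potential in $X^*$.

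*Remark 4.* The network is built from exact values of $E_{\rm xc}$ near a finite-dimensional polytope. It depends on $N$, $V$ and $\delta$, and we give no bound on its size or on $k_0$. It also approximates a penalty away from the polytope, so it is not close to $E_{\rm xc}$ everywhere.

## 4. PROOFS

### 4.1. Proof of Proposition 3.1

The lower bound is the inequality $F\ge T$. For the upper bound it suffices to show that
$$F_{\rm L}(\rho_\gamma)\le\operatorname{Tr}(-\Delta\gamma)+\Big(1-\frac1N\Big)D(\rho_\gamma)\qquad(\gamma\in\mathcal P_N).\tag{6}$$
As in Lieb's variational principle [13], we use a mixture of Slater determinants. Inequality (7) below is known in sampling theory [22], and we include a proof.

Let $\gamma=\sum_{i=1}^Mn_i|\psi_i\rangle\langle\psi_i|$ have finite rank. We allow zero occupations, so that $M>N$. We claim that there is a random $N$-element set $S\subset\{1,\dots,M\}$ with $\mathbb P(i\in S)=n_i$ and
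$$\Pi\le\Big(1-\frac1N\Big)nn^{\mathsf T}\tag{7}$$
as matrices, where $\Pi_{ij}=\mathbb P(i,j\in S)$ for $i\ne j$ and $\Pi_{ii}=0$.

By compactness we may assume that $0<n_i<1$ for all $i$. Then $n$ lies in the relative interior of the convex hull of the indicator vectors $1_S$. Hence $t\mapsto\sum_Se^{t\cdot(1_S-n)}$ attains its minimum on $\mathbb R^M$. At a minimizer, the law $\mathbb P(S)\propto e^{t\cdot1_S}$ has marginals $n_i$.

The polynomial $G(z)=\mathbb E\prod_{i\in S}z_i$ is a positive multiple of the $N$th elementary symmetric polynomial in the variables $e^{t_i}z_i$. By the Marcus–Lopes inequality [15], $G^{1/N}$ is concave on the positive orthant. Its Hessian at $(1,\dots,1)$ is $\frac1N[\Pi-(1-\frac1N)nn^{\mathsf T}]$, which proves (7).

Average the Slater determinants of $(\psi_i)_{i\in S}$ with this law. The resulting state has one-particle density matrix $\gamma$. The exchange terms are non-positive, so its interaction energy is at most $\sum_{i,j}\Pi_{ij}D(|\psi_i|^2,|\psi_j|^2)$. The matrix $(D(|\psi_i|^2,|\psi_j|^2))_{ij}$ is positive semidefinite, so (7) gives (6).

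If $\gamma$ has infinite rank, truncate its spectral decomposition and add the missing trace to one fixed orbital with occupation less than one. The kinetic energies converge, and the densities converge in $X$. Lower semicontinuity of $F_{\rm L}$ gives (6). $\square$

### 4.2. The wires

For an open set $\Omega$ and a continuous potential $U$ on $\Omega$ that is bounded below, we define $-\Delta+U$ on $L^2(\Omega)$ by its quadratic form on
$$\mathcal Q=\Big\{\psi\in H^1(\mathbb R^3):\psi=0\text{ a.e. outside }\Omega,\ \int_\Omega|U||\psi|^2<\infty\Big\}.$$

**Proposition 4.1.** *Let $N\ge2$ and $\varepsilon>0$. There exist*

- *$L^2$-normalized Lipschitz functions $\varphi_1,\dots,\varphi_N\ge0$ such that the sets $\Omega_a=\{\varphi_a>0\}$ are bounded and at positive distance from each other,*
- *a continuous potential $U$ on $\Omega=\bigcup_a\Omega_a$, bounded below, with each $U\varphi_a^2$ bounded,*
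- *numbers $0<b<b'$,*

*such that, with $\sigma_a=N\varphi_a^2$, $\rho_0=\sum_a\varphi_a^2$ and $d=D(\rho_0)$:*

(a) *$(-\Delta+U)\varphi_a=0$ for all $a$, and $-\Delta+U\ge b'$ on the orthogonal complement of the $\varphi_a$;*

(b) *$F_{\rm GC}(\rho_0)+\langle U,\rho_0\rangle\ge(1-\frac1N-\varepsilon)d$;*

(c) *$F_{\rm L}(\sigma_a)+\langle U,\sigma_a\rangle\le(N-1)b+\varepsilon d$;*

(d) *$|D(\sigma_a)-d|\le\varepsilon d$ and $d\ge1/\varepsilon$.*

We need a wire whose first excited level, up to a small splitting, holds $N-1$ electrons without a change in the shape of the density. We obtain it by thickening a graph, a device used for eigenvalue multiplicities by Colin de Verdière [6]. In the proof, $s>0$ is small, and the constants $c,C>0$ are independent of $s$. We work at unit length scale and rescale at the end.

*Proof.* **Step 1: the graph.** Let $m=2N-2$. Let $\mathcal G\subset\mathbb R^m$ be the union of the unit circles in the coordinate planes, with normalized arc length $\nu$. This is a metric graph with vertices $\pm e_i$ and edges of length $\pi/2$. We claim that
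$$\operatorname{Var}_\nu(f)\le\int|f'|^2\,d\nu\qquad(f\in H^1(\mathcal G)).\tag{8}$$

We use the standard reduction to the vertices [1]. Suppose that the Kirchhoff Laplacian has an eigenfunction $f$ with eigenvalue $\omega^2$, where $0<\omega<1$. On the edge from $y$ to $y'$,
$$f(t)=\frac{f(y)\sin(\omega(\frac\pi2-t))+f(y')\sin(\omega t)}{\sin(\omega\pi/2)} .$$
The Kirchhoff condition says that the average of $f$ over the neighbors of $y$ equals $\cos(\omega\pi/2)f(y)$. The neighbors of $y$ are all vertices other than $\pm y$. The averaging operator therefore has only the eigenvalues $1$, $0$ and $-1/(m-1)$, on constant, odd and even mean-zero functions respectively. None lies in $(0,1)$, which proves (8).

Cut every edge at its midpoint. There is an injective continuous map $\iota:\mathcal G\to\mathbb R^3$ sending each half-edge isometrically onto a straight segment. To see this, place the vertices at distinct points with mutual distances less than $\pi/2$, and draw the edges one at a time. The possible midpoints of an edge form a circle, and the corresponding paths sweep out two cones. A segment drawn earlier either meets these cones in finitely many points or lies in a plane containing their axis. So only finitely many paths are obstructed by earlier segments or by other vertices.

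Let $\Lambda=\iota(\mathcal G)$ and $\mu=\iota_\#\nu$. The segments meet only at endpoints and at nonzero angles. Hence $\iota^{-1}$ is Lipschitz for the Euclidean distance, and
$$cr\le\mu(B_r(z))\le Cr\qquad(z\in\Lambda,\ 0<r\le1).\tag{9}$$
Choose a vector $e$ outside the span of the directions of any two segments. Then $\operatorname{dist}(\Lambda,\Lambda+te)\ge c|t|$ for small $|t|$. After multiplying $e$ by a constant, the sets $\Lambda+ase$, $1\le a\le N$, are at mutual distance at least $3s$.

**Step 2: the one-particle operator.** Let $g$ be the $L^2$-normalized multiple of $(1-|x|^2)_+^3$. Set
$$g_s=s^{-3/2}g(\cdot/s),\qquad p=\mu*g_s^2,\qquad\phi=\sqrt p,\qquad p_a=p(\cdot-ase),\qquad\phi_a=\sqrt{p_a}.$$
The sets $\{p_a>0\}$ are at mutual distance at least $s$. On $\{p_a>0\}$ define $u=\Delta\phi_a/\phi_a$.

A direct computation gives $|\nabla g|^2\le2g\Delta g+48g^2$. By Cauchy–Schwarz, $|\nabla\phi|^2\le\mu*|\nabla g_s|^2$, and consequently
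$$\phi\Delta\phi=\tfrac12\Delta p-|\nabla\phi|^2\ge\mu*(g_s\Delta g_s).$$
It follows that $\phi_a$ is Lipschitz, that $up_a$ is bounded, and that
$$\frac{|\nabla\phi_a|^2}{\phi_a^2}\le2u+\frac{48}{s^2}\qquad\text{on }\{p_a>0\}.\tag{10}$$
In particular, $u$ is bounded below.

Let $h=-\Delta+u$, with quadratic form $q$. Take a smooth $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. By (10) and dominated convergence, $\sum_a\chi(\phi_a/t)\psi\to\psi$ in form norm as $t\downarrow0$, for every $\psi$ in the form domain. After mollification, we see that the functions $\sum_a\phi_af_a$ with $f_a\in C_c^\infty(\{p_a>0\})$ are a form core. Integration by parts on this core, followed by (10), gives
$$q(\psi)=\sum_a\int p_a|\nabla(\psi/\phi_a)|^2\tag{11}$$
on the whole form domain. Thus $h\ge0$ and $h\phi_a=0$.

The Hessian of $-\log g^2$ is at least $12$ on the unit ball. The Brascamp–Lieb inequality [3] therefore gives $\operatorname{Var}_{g_s^2}(f)\le s^2\int g_s^2|\nabla f|^2$. Let $Z$ and $Z'$ be independent, with laws $\mu$ and $g_s^2$. For smooth $f$, (8) and Jensen's inequality yield
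$$\operatorname{Var}_p(f)=\operatorname{Var}_Z\big(\mathbb E_{Z'}f(Z+Z')\big)+\mathbb E_Z\operatorname{Var}_{Z'}f(Z+Z')\le(1+s^2)\int p|\nabla f|^2 .$$
Together with (11), this shows that
$$h\ge(1+s^2)^{-1}\qquad\text{on }\{\phi_1,\dots,\phi_N\}^\perp.\tag{12}$$

**Step 3: Coulomb integrals.** Put
$$L=\frac12\iint\frac{d\mu(z)\,d\mu(z')}{|z-z'|+s}.$$
By (9), we have $c\log(1/s)\le L\le C\log(1/s)$ and $\iint(|z-z'|+s)^{-2}\,d\mu\,d\mu\le C/s$. If $\kappa$ is a probability density supported in $B_{Cs}(0)$ and bounded by $Cs^{-3}$, then
$$\Big|(\kappa*|\cdot|^{-1})(x)-\frac1{|x|+s}\Big|\le\frac{Cs}{(|x|+s)^2},\qquad(\kappa*|\cdot|^{-2})(x)\le\frac C{(|x|+s)^2}.$$
Apply this to translates of $g_s^2*g_s^2$. For all $a,a'$ we obtain
$$D(p_a,p_{a'})=L+O(1),\qquad\iint\frac{p_a(x)p_{a'}(x')}{|x-x'|^2}\,dx\,dx'\le\frac Cs.\tag{13}$$

**Step 4: one electron in each wire.** Let $\Psi_0=\phi_1\wedge\dots\wedge\phi_N$. The orbitals have disjoint supports, so (13) gives
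$$w_0:=\langle\Psi_0,W\Psi_0\rangle=N(N-1)L+O(1),\qquad\|W\Psi_0\|^2\le C/s .$$
Let $\hat h$ be the second quantization of $h$, and let $\hat N$ be the number operator. By (12),
$$\hat h-\tfrac14(\hat N-N)\ge\tfrac14\big(1-|\Psi_0\rangle\langle\Psi_0|\big).$$
Let $\Psi$ be a normalized vector of finite energy, and let $t$ be the norm of its component orthogonal to $\Psi_0$. Since $W\ge0$,
$$\langle\Psi,W\Psi\rangle\ge(1-t^2)w_0-2t\|W\Psi_0\|.$$
For small $s$ we have $sw_0\le1/8$, and hence
$$\big\langle\Psi,\big(\hat h-\tfrac14(\hat N-N)+sW\big)\Psi\big\rangle\ge sw_0+\frac{t^2}8-2st\|W\Psi_0\|\ge sw_0-Cs .$$
A Fock space state $\Gamma$ with density $\sum_ap_a$ is supported in the wires and has mean particle number $N$. If its energy is finite, averaging gives
$$\operatorname{Tr}(\hat h+sW)\Gamma\ge sN(N-1)L-Cs.\tag{14}$$

**Step 5: all electrons in one wire.** For a segment $I$ of $\Lambda$, let $t\in[0,\pi/4]$ be its arc length coordinate, extended to $\mathbb R^3$ by orthogonal projection onto its line. Let $Z_I$ be the cylinder of radius $s$ around $I$ on which $Ms\le t\le\pi/4-Ms$. Here $M\ge2$ is a constant so large that $Z_I$ has distance more than $2s$ from all other segments.

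Define $R:\{p>0\}\to\Lambda$ as follows. A point of $Z_I$ is sent to the point of $I$ with coordinate $(t-Ms)/(1-8Ms/\pi)$. Every remaining point lies within $Cs$ of an endpoint of a segment and is sent to that endpoint. The map $\xi=\iota^{-1}\circ R$ is locally Lipschitz, and
$$|\xi|=1,\qquad\sum_i|\nabla\xi_i|^2\le1+Cs,\qquad|\xi(x)-\xi(x')|\le C(|x-x'|+s).\tag{15}$$

We compute the law of $\xi$ under $p$. Write $|\Lambda|$ for the total length. On $Z_I$, only $I$ contributes to $p$, and $p$ does not depend on $t$. Thus each half-edge receives the mass $(\pi/4-2Ms)/|\Lambda|$, uniformly distributed. By reflection symmetry, the rest of the contribution of $I$ gives the mass $Ms/|\Lambda|$ to each of its endpoints. The law of $\xi$ is therefore invariant under signed permutations of the coordinates, so
$$\int p\,\xi_i=0,\qquad\int p\,\xi_i\xi_j=\frac{\delta_{ij}}m .$$

Set $f_0=1$ and $f_j=\sqrt{N-1}\,(\xi_{2j-1}+\mathrm i\xi_{2j})$ for $1\le j\le N-1$. The functions $\phi f_j$ are orthonormal, and the vector $f=(f_j)$ satisfies $|f|^2=N$. Their Slater determinant thus has density exactly $Np$. By (15), its pair density is
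$$p(x)p(x')\big(N^2-|\langle f(x),f(x')\rangle|^2\big)\le Np(x)p(x')|f(x)-f(x')|^2\le Cp(x)p(x')(|x-x'|^2+s^2).$$
Its interaction energy is therefore at most $C(1+s^2L)\le C$. Let $\Phi_a$ be its translate by $ase$. By (11) and (15),
$$\langle\Phi_a,(\hat h+sW)\Phi_a\rangle\le N-1+Cs.\tag{16}$$

**Step 6: scaling.** Set
$$\varphi_a=s^{-3/2}\phi_a(\cdot/s),\qquad U=s^{-2}u(\cdot/s),\qquad b=\frac{1-s}{s^2},\qquad b'=\frac1{s^2(1+s^2)}.$$
This dilation turns $s^{-2}(\hat h+sW)$ into the physical Hamiltonian with potential $U$. By (13), both $d$ and $D(\sigma_a)$ equal $s^{-1}(N^2L+O(1))$. As $s\to0$ we have $L\to\infty$, so errors of order $1/s$ are $o(d)$. This gives (d). Statements (a), (b) and (c) follow from (12), (14) and (16). $\square$

### 4.3. Proof of Theorem 3.2

Apply Proposition 4.1 with $\varepsilon=\eta/6$, and put $U_a=U-b1_{\Omega_a}$. By (a), the operator $-\Delta+U_a$ has the eigenvalue $-b$ on $\varphi_a$ and the eigenvalue $0$ on the other $\varphi_{a'}$. It is at least $b'-b>0$ on their orthogonal complement. Consequently,
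$$T(\rho)+\langle U_a,\rho\rangle\ge-b=T(\rho_0)+\langle U_a,\rho_0\rangle\qquad(\rho\in K).\tag{17}$$
Statements (b) and (c) imply
$$F(\rho_0)+\langle U_a,\rho_0\rangle\ge-b+\Big(1-\frac1N-\varepsilon\Big)d,\qquad F(\sigma_a)+\langle U_a,\sigma_a\rangle\le-b+\varepsilon d.\tag{18}$$
From (17), (18), (d) and Proposition 3.1 we get
$$|E_{\rm xc}(\rho_0)|\le\Big(\frac1N+\varepsilon\Big)d,\qquad(1-2\varepsilon)d\le|E_{\rm xc}(\sigma_a)|\le(1+\varepsilon)d.\tag{19}$$

Let $A$ be as in (i). Since $\sum_a(\sigma_a-\rho_0)=0$, there is an index $a$ for which the derivative of $D+A$ at $\rho_0$ in the direction $\sigma_a-\rho_0$ is non-negative. By (17), the convex function $T+\langle U_a,\cdot\rangle+D+A$ then has a non-negative one-sided derivative in that direction. Its value at $\sigma_a$ is therefore at least its value at $\rho_0$. Using $T\le F$, (17), (18) and (d), we find
$$A(\sigma_a)\ge A(\rho_0)-2\varepsilon d .$$

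Let $\theta$ be the maximal relative error in (i). We may assume $\theta<1$. Since $E_{\rm xc}<0$, the last inequality and (19) give
$$(1-\theta)(1-2\varepsilon)\le(1+\theta)\Big(\frac1N+\varepsilon\Big)+2\varepsilon .$$
Hence $1-\theta\le(1+\theta)/N+6\varepsilon$, which implies (i).

For (ii), the functional $T+\frac{N-1}{N+1}D$ is convex. By Proposition 3.1, the ratio $A/E_{\rm xc}$ lies between $\frac2{N+1}$ and $\frac{2N}{N+1}$. Both numbers are at distance $\frac{N-1}{N+1}$ from $1$. $\square$

### 4.4. Proof of Theorem 3.3

We keep the preceding notation and choose $a$ with
$$\langle w_A(\rho_0),\sigma_a-\rho_0\rangle\ge0.\tag{20}$$
We first replace the infinite walls by finite ones. Define $U^{(n)}\in L^\infty$ by $U^{(n)}=\min(U_a,n)$ on $\Omega$ and $U^{(n)}=n$ elsewhere. Let $\lambda_j^{(n)}$ and $\lambda_j$ be the min-max values of $-\Delta+U^{(n)}$ and $-\Delta+U_a$. Then $\lambda_j^{(n)}$ increases with $n$ and is at most $\lambda_j$. The essential spectrum of $-\Delta+U^{(n)}$ is $[n,\infty)$. For large $n$, the first $N+1$ values are therefore eigenvalues, with orthonormal eigenfunctions $\psi_j^{(n)}$.

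These eigenfunctions are bounded in $H^1$ and have mass $O(1/n)$ outside the bounded set $\Omega$. Along a subsequence they converge weakly in $H^1$, strongly in $L^2$ and almost everywhere to orthonormal functions $\psi_j$. The kinetic and potential energies are separately lower semicontinuous along this sequence, the latter by Fatou's lemma. In particular $\psi_j\in\mathcal Q$.

Applying lower semicontinuity to linear combinations, the min-max principle gives $\lambda_j^{(n)}\to\lambda_j$ for $j\le N+1$. The energies of $\psi_1,\dots,\psi_N$ sum to the minimal value $-b$. Since $\lambda_N<\lambda_{N+1}$, these functions span the same space as $\varphi_1,\dots,\varphi_N$. There is no loss in the total energy, so the kinetic and potential energies converge separately. Hence $\psi_j^{(n)}\to\psi_j$ in $H^1$ for $j\le N$.

Let $\gamma_n$ be the projection onto $\psi_1^{(n)},\dots,\psi_N^{(n)}$, with density $\rho_n$. We have shown that
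$$\rho_n\to\rho_0\text{ in }X,\qquad\operatorname{Tr}(-\Delta\gamma_n)\to T(\rho_0),\qquad\langle U^{(n)},\rho_n\rangle\to\langle U_a,\rho_0\rangle .$$
Set $v_n=U^{(n)}-w_A(\rho_n)\in X^*$. Then $h_{v_n,\rho_n}=-\Delta+U^{(n)}$, so $\gamma_n$ is a gapped Kohn–Sham solution for large $n$. Moreover,
$$\mathcal E_{v_n}(\rho_n)-\mathcal E_{v_n}(\sigma_a)=F(\rho_n)+\langle U^{(n)},\rho_n\rangle-F(\sigma_a)-\langle U^{(n)},\sigma_a\rangle+\langle w_A(\rho_n),\sigma_a-\rho_n\rangle .$$
The last term converges to the left side of (20). Lower semicontinuity of $F$, the inequality $U^{(n)}\le U_a$ on $\Omega$, and (18) give
$$\liminf_n\big(\mathcal E_{v_n}(\rho_n)-\mathcal E_{v_n}(\sigma_a)\big)\ge\Big(1-\frac1N-2\varepsilon\Big)d .$$
By (19), this is strictly larger than the right side of (3). So (3) holds after discarding finitely many $n$.

For (4), repeat the computation with $F(\rho_n)$ replaced by $\operatorname{Tr}(-\Delta\gamma_n)+D(\rho_n)+A(\rho_n)$. This quantity tends to $F(\rho_0)+A(\rho_0)-E_{\rm xc}(\rho_0)$. Then use $E_N(v_n)\le\mathcal E_{v_n}(\sigma_a)$.

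For (ii), let $\rho=\rho_\gamma$ and $\kappa=1-1/N$. Comparing $\gamma$ with an optimizer for $T(\sigma)$ gives
$$T(\rho)+\langle v,\rho\rangle+2\kappa D(\rho)\le T(\sigma)+\langle v,\sigma\rangle+2\kappa D(\rho,\sigma).$$
We have $F(\rho)\le T(\rho)+\kappa D(\rho)$ by Proposition 3.1, and $2D(\rho,\sigma)-D(\rho)\le D(\sigma)$. Therefore
$$\mathcal E_v(\rho)\le T(\sigma)+\langle v,\sigma\rangle+\kappa D(\sigma)=\mathcal E_v(\sigma)+|E_{\rm xc}(\sigma)|-\frac1ND(\sigma).$$
Since $D(\sigma)\ge|E_{\rm xc}(\sigma)|$, this proves (5). $\square$

### 4.5. Proof of Theorem 3.4

The kinks used above come from densities with disconnected support. The next lemma excludes kinks for smooth variations within a region of positive density. It combines Moser's flow [17] with deformations of wavefunctions, an idea used in DFT for instance in [2].

**Lemma 4.2.** *Let $\rho\in\mathcal I_N$ be smooth and positive on an open cube $Q$, and let $\zeta\in C_c^\infty(Q)$ have integral zero. Then $F_{\rm L}(\rho+t\zeta)$ and $T(\rho+t\zeta)$ are differentiable at $t=0$.*

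*Proof.* Choose $j\in C_c^\infty(Q;\mathbb R^3)$ with $\operatorname{div}j=-\zeta$. For small $|t|$, the flow $\Theta_t$ of the vector field $j/(\rho+t\zeta)$ transports $\rho$ to $\rho+t\zeta$. Define a unitary operator by
$$(R_t\psi)(\Theta_t(x))=(\det\nabla\Theta_t(x))^{-1/2}\psi(x).$$
Applying $R_t$ to each particle of an optimal state for $\rho$ gives a state with density $\rho+t\zeta$.

The energy of this state is differentiable in $t$ by dominated convergence. Indeed, after a change of variables the coefficients of the kinetic energy have bounded $t$-derivatives, and the $t$-derivative of $|\Theta_t(x)-\Theta_t(y)|^{-1}$ is bounded by $C|x-y|^{-1}$. So each of the two convex functions is touched from above at $t=0$ by a differentiable function. It is therefore differentiable there. $\square$

*Proof of Theorem 3.4.* Approximate $V$ by finite subsets of $C_c^\infty$ and use (1). This gives
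$$|\langle v,\rho_\gamma\rangle|\le\tfrac12\operatorname{Tr}(-\Delta\gamma)+C\qquad(v\in V,\ \gamma\ge0,\ \operatorname{Tr}\gamma\le N).\tag{21}$$
In the same way, $\langle v,\rho_n\rangle\to\langle v,\rho\rangle$ uniformly in $v\in V$ whenever $\rho_n$ is bounded in $X$ and converges to $\rho$ in $L^1_{\rm loc}$.

**Step 1: a polytope of densities.** Since $V$ is compact and $E_N$ is continuous, there are finitely many normalized antisymmetric $\Psi_i\in C_c^\infty$ such that $\min_i\mathcal E_v(\rho_{\Psi_i})\le E_N(v)+\delta/4$ on $V$. Let $Q$ be an open cube containing the supports of their densities, and let $\bar\rho\in\mathcal I_N\cap C_c^\infty$ be positive on $\overline Q$. Let $\mathcal K$ be the convex hull of the densities $(1-t)\rho_{\Psi_i}+t\bar\rho$. For a sufficiently small fixed $t>0$, convexity gives
$$\min_{\mathcal K}\mathcal E_v\le E_N(v)+\delta/2\qquad(v\in V).\tag{22}$$
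By Lemma 4.2, the convex functions $F$ and $T$ have all partial derivatives on a neighborhood of $\mathcal K$ in its affine hull. They are therefore $C^1$ there, and so is $E_{\rm xc}$.

**Step 2: the networks.** Choose $f_1,f_2,\ldots\in C_c^\infty$ separating the elements of $L^1$, and put $m_n(\rho)=(\langle f_i,\rho\rangle)_{i\le n}$. For some $n_0$, the map $m_{n_0}$ is injective on the affine hull of $\mathcal K$. Hence there is $g\in C_c^1(\mathbb R^{n_0})$ such that $G=g\circ m_{n_0}$ equals $E_{\rm xc}$ on $\mathcal K$. For $n\ge n_0$ define the convex $C^1$ function
$$B_n(\rho)=n\operatorname{dist}\big(m_n(\rho),m_n(\mathcal K)\big)^2 .$$
By Section 2.3, there is a network $G_n$ in the variables $m_n(\rho)$ such that
$$|G_n(\rho)-G(\rho)-B_n(\rho)|+\|G_n'(\rho)-G'(\rho)-B_n'(\rho)\|_\infty\le\frac1n\qquad(\|\rho\|_1\le N).\tag{23}$$

We add a wide well to ensure binding. Fix an $N$-dimensional subspace of $C_c^\infty(B_1(0))$ and dilate it by a factor $R$. Its normalized elements satisfy $\|\nabla\psi\|^2\le CR^{-2}$ and $|\psi|^2\le CR^{-3}1_{B_R(0)}$. On these elements, the quadratic form of $-\Delta+v+\rho*|x|^{-1}+G_n'(\rho)$ tends to zero as $R\to\infty$. The convergence is uniform in $v\in V$ and in $\rho\ge0$ with $\int\rho\le N$. Fix $R$, depending on $n$, such that the form is at most $1/2$.

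Choose $\chi_n\in C_c^\infty$ with $0\le\chi_n\le1$ and $\chi_n=1$ on $B_R(0)\cup\operatorname{supp}\bar\rho$. Set
$$\mathcal{NN}_n(\rho)=G_n(\rho)+N-\langle\chi_n,\rho\rangle .$$
For this model and $0\le\rho\in X$ with $\int\rho\le N$, the potential in $h_{v,\rho}$ belongs to $Y$. So the essential spectrum is $[0,\infty)$. By the min-max principle there are at least $N$ eigenvalues not exceeding $-1/2$.

**Step 3: proof of (i).** We show that (i) holds for $\mathcal{NN}_n$ and $r=1/n$ when $n$ is large. Otherwise there are, along a subsequence, $v_n\to v$ in $V$ and $\gamma_n\in\mathcal P_N$ with residual at most $1/n$ for which (i) fails. Write $\rho_n=\rho_{\gamma_n}$ and
$$\beta_n=B_n(\rho_n)+N-\langle\chi_n,\rho_n\rangle\ge0 .$$
Let $\tau\in\mathcal K$. Convexity gives $\langle B_n'(\rho_n),\rho_n-\tau\rangle\ge B_n(\rho_n)$. Comparing $\gamma_n$ with an optimizer for $T(\tau)$ and using (23), we obtain
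$$\operatorname{Tr}(-\Delta\gamma_n)+\beta_n+2D(\rho_n,\rho_n-\tau)+\langle v_n+G'(\rho_n),\rho_n-\tau\rangle\le T(\tau)+\frac{2N+1}n.\tag{24}$$
Here $2D(\rho_n,\rho_n-\tau)\ge-D(\tau)$, and $G'$ is bounded in $L^\infty$. By (21), both $\operatorname{Tr}(-\Delta\gamma_n)$ and $\beta_n$ are bounded.

By (1), $\rho_n$ is bounded in $X$, and a subsequence converges in $L^1_{\rm loc}$ to some $\sigma$. For fixed $j$ and $n\ge j$,
$$\operatorname{dist}\big(m_j(\rho_n),m_j(\mathcal K)\big)^2\le\beta_n/n\to0 .$$
So $m_j(\sigma)\in m_j(\mathcal K)$ for all $j$, and compactness of $\mathcal K$ gives $\sigma\in\mathcal K$. In particular $\int\sigma=N$. Hence $\rho_n\to\sigma$ in $L^1$, and by interpolation in $L^{6/5}$, where $D$ is continuous.

Take $\tau=\sigma$ in (24). Lower semicontinuity of $T$ shows that
$$\operatorname{Tr}(-\Delta\gamma_n)\to T(\sigma),\qquad\beta_n\to0 .$$
For general $\tau\in\mathcal K$, the limit of (24) is
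$$T(\tau)-T(\sigma)+2D(\sigma,\tau-\sigma)+\langle v+G'(\sigma),\tau-\sigma\rangle\ge0 .$$
Replace $\tau$ by $\sigma+t(\tau-\sigma)$, divide by $t$, and let $t\downarrow0$. Since $T+D+G=F$ on $\mathcal K$, the derivative of $\mathcal E_v$ at $\sigma$ towards any $\tau\in\mathcal K$ is non-negative. By convexity, $\sigma$ minimizes $\mathcal E_v$ over $\mathcal K$. By (22) and (23),
$$\mathcal{NN}_n(\rho_n)\to E_{\rm xc}(\sigma),\qquad\mathcal J_{v_n}(\gamma_n)\to\mathcal E_v(\sigma)\in[E_N(v),E_N(v)+\delta/2].$$

It remains to show that $\rho_n\to\sigma$ in $X$. Along a subsequence, $S_n=(1-\Delta)^{1/2}\gamma_n(1-\Delta)^{1/2}$ converges weak-$*$ in the trace class to $S=(1-\Delta)^{1/2}\gamma(1-\Delta)^{1/2}$, where $0\le\gamma\le1$ and $\rho_\gamma=\sigma$. Then
$$\operatorname{Tr}S\ge N+T(\sigma)=\lim_n\operatorname{Tr}S_n\ge\operatorname{Tr}S .$$
For positive operators, weak convergence and convergence of the traces imply convergence in trace norm [23, Chapter 2]. By the Sobolev inequality, $\rho_n\to\sigma$ in $X$.

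Since $E_N(v_n)\to E_N(v)$, all assertions of (i) hold for large $n$. This is a contradiction. From now on we fix a large $n$.

**Step 4: proof of (ii).** Minimize $\mathcal J_v$ over the convex set of all $0\le\gamma\le1$ with $\operatorname{Tr}\gamma\le N$ and finite kinetic energy. By (21), a minimizing sequence has bounded kinetic energy. Under the weak-$*$ convergence used above, the kinetic and Hartree terms are lower semicontinuous and the other terms are continuous. So a minimizer $\gamma$ exists.

By the first-order condition, $\gamma$ minimizes $\gamma'\mapsto\operatorname{Tr}(h_{v,\rho_\gamma}\gamma')$ on the same set. Since $h_{v,\rho_\gamma}$ has at least $N$ negative eigenvalues, $\operatorname{Tr}\gamma=N$. Thus $\gamma$ is a Kohn–Sham solution.

**Step 5: proof of (iii).** The eigenvalues were found in Step 2. The rest is the usual descent argument for damped iterations, compare [4]. We have $\operatorname{Tr}(h_{v,\rho}P(\rho))\le0$, the Hartree potential is non-negative, and $\mathcal{NN}'$ is bounded in $L^\infty$. By (21), the kinetic energies of all $P(\rho)$, and hence of all $\gamma_k$, are bounded uniformly in $v$ and $\rho$.

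The network has bounded second derivatives. Taylor's formula therefore gives
$$|\mathcal J_v(\gamma_k)|\le C_0,\qquad\mathcal J_v(\gamma_{k+1})\le\mathcal J_v(\gamma_k)-\alpha\operatorname{res}_v(\gamma_k)+C_1\alpha^2,$$
with constants independent of $v$, $\alpha$, $k$ and the initial density. Choose $\alpha=\min(1,r/(2C_1))$. Every step with residual larger than $r$ lowers the energy by at least $\alpha r/2$. Hence any integer $k_0>4C_0/(\alpha r)$ has the required property. $\square$

## REFERENCES

[1] J. von Below. A characteristic equation associated to an eigenvalue problem on $c^2$-networks. *Linear Algebra Appl.*, 71:309–325, 1985.

[2] O. Bokanowski and B. Grébert. Deformations of density functions in molecular quantum chemistry. *J. Math. Phys.*, 37:1553, 1996.

[3] H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22:366–389, 1976.

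[4] E. Cancès. Self-consistent field algorithms for Kohn–Sham models with fractional occupation numbers. *J. Chem. Phys.*, 114:10616, 2001.

[5] K. Capelle, G. Vignale, and C. A. Ullrich. Spin gaps and spin-flip energies in density-functional theory. arXiv:0911.1712, 2009.

[6] Y. Colin de Verdière. Sur la multiplicité de la première valeur propre non nulle du Laplacien. *Comment. Math. Helv.*, 61:254–270, 1986.

[7] M. A. Csirik, A. Laestadius, and M. Oster. Neural network approximation of regularized density functionals. Preprint.

[8] E. Fermi and E. Amaldi. Le orbite $\infty s$ degli elementi. *Mem. Accad. Italia*, 6:119, 1934.

[9] W. Kohn and L. J. Sham. Self-consistent equations including exchange and correlation effects. *Phys. Rev.*, 140:A1133–A1138, 1965.

[10] A. Kratsios. Structure-preserving reconstruction of convex Lipschitz functionals on Hilbert spaces from finite samples. arXiv:2605.08559, 2026.

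[11] S. Kvaal, U. Ekström, A. M. Teale, and T. Helgaker. Differentiable but exact formulation of density-functional theory. *J. Chem. Phys.*, 140:18A518, 2014.

[12] M. Lewin, E. H. Lieb, and R. Seiringer. Universal functionals in density functional theory. In *Density Functional Theory: Modeling, Mathematical Analysis, Computational Methods, and Applications*, pages 115–182. Springer, 2022.

[13] E. H. Lieb. Variational principle for many-fermion systems. *Phys. Rev. Lett.*, 46:457–459, 1981.

[14] E. H. Lieb. Density functionals for Coulomb systems. *Int. J. Quantum Chem.*, 24:243–277, 1983.

[15] M. Marcus and L. Lopes. Inequalities for symmetric functions and Hermitian matrices. *Canad. J. Math.*, 9:305–312, 1957.

[16] P. Mori-Sánchez, A. J. Cohen, and W. Yang. Discontinuous nature of the exchange-correlation functional in strongly correlated systems. *Phys. Rev. Lett.*, 102:066403, 2009.

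[17] J. Moser. On the volume elements on a manifold. *Trans. Amer. Math. Soc.*, 120:286–294, 1965.

[18] OpenAI. A Coulomb ground-state density without Kohn–Sham ensemble representation. Preprint, github.com/openai/math, 2026.

[19] M. Penz, M. F. Herbst, T. Helgaker, and A. Laestadius. Perspective on Moreau–Yosida regularization in density-functional theory. arXiv:2511.06957, 2025.

[20] J. P. Perdew, R. G. Parr, M. Levy, and J. L. Balduz. Density-functional theory for fractional particle number: Derivative discontinuities of the energy. *Phys. Rev. Lett.*, 49:1691–1694, 1982.

[21] A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica*, 8:143–195, 1999.

[22] L. Qualité. A comparison of conditional Poisson sampling versus unequal probability sampling with replacement. *J. Statist. Plann. Inference*, 138:1428–1432, 2008.

[23] B. Simon. *Trace Ideals and Their Applications*. American Mathematical Society, second edition, 2005.

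[24] L. O. Wagner, E. M. Stoudenmire, K. Burke, and S. R. White. Guaranteed convergence of the Kohn–Sham equations. *Phys. Rev. Lett.*, 111:093003, 2013.
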